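# How Many Numbers per Link? Stationary Nash Equilibrium Seeking in Consistency-Constrained Multi-Coalition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known gradient-tracking algorithms for strongly monotone games among $N$ coalitions send at least $N$ real numbers over a link in each iteration. This paper studies the least number $c^*$ that suffices on a fixed, known, strongly connected digraph. The algorithms considered are stationary: they repeat one finite list of differentiable operations, rest when started at the solution, and give every agent the whole equilibrium at a linear rate. Their memory may have any finite size. Cuts in the network give a lower bound $c^{\rm cut}$. If every coalition is strongly connected, then $c^*$ equals $c^{\rm cut}$ or $c^{\rm cut}+1$. Both cases occur, and deciding between them is NP-hard for every fixed value of $c^{\rm cut}$. If each coalition only has a directed spanning tree, the cut bound can fail almost completely: for every $N\ge 11$ there is a network of polynomial size with $c^{\rm cut}=1$ and $c^*\ge N/5$, although $N$ always suffices.

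## I. Introduction

In a consistency-constrained multi-coalition game, the members of each coalition must agree on one decision that minimizes their total cost, given the decisions of the rival coalitions. Zhou, Lv, Wen, Lü and Zheng [1] gave a linearly convergent Nash equilibrium (NE) seeking algorithm for such games on unbalanced digraphs. They assume that the network and each coalition's subnetwork are strongly connected. Their model contains both games among individual players and distributed optimization, and for the latter they count a reduction in the number of transmitted variables among their contributions. This paper asks how far the number of transmitted variables can be reduced in the full model.

Games among coalitions were studied in continuous time in [2], [3], and in discrete time in [4], [5]. Suppose that there are $n$ agents in $N$ coalitions, with scalar decisions. In each iteration, the algorithm of [1] sends $n+n_i+1$ numbers over a link inside a coalition of size $n_i$, and its reduced-order version sends $n+2$. The algorithm of [5], built on push–pull [6], sends $N+1$. Shorter messages have been obtained by quantization [7] and, in optimization, by random projections [8]. Consensus with fixed low-dimensional messages is studied in [9]. None of these works determines the least message dimension for coalition games.

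The question is related to linear network coding [10]. There, cut conditions need not suffice for computing linear functions [11], and the existence of a code is NP-hard to decide [12]. Even for computing one sum at all nodes, a gap between cut bounds and known schemes is left open in [13]. These results do not settle our question, for two reasons. An iterative algorithm has to be correct only in the limit, which is weaker than exact decoding. Moreover, every relay is itself a player, and every coalition has links of its own.

The contributions concern the stationary algorithms defined in Section II.

(i) Under the connectivity assumptions of [1], the least message dimension $c^*$ is either a cut bound $c^{\rm cut}$ or $c^{\rm cut}+1$. A linear algorithm attains $c^{\rm cut}+1$ (Theorem 1).

(ii) The extra number cannot be removed in general. For every fixed $m\ge1$, it is NP-hard to decide whether it is needed, among networks that satisfy the same assumptions and have $c^{\rm cut}=m$ (Theorem 2).

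(iii) Strong connectivity of the coalitions is what keeps the cut bound accurate. If it is relaxed to the existence of directed spanning trees, the ratio $c^*/c^{\rm cut}$ can be of order $N$, which is the largest possible order (Theorem 3).

The obstructions in (ii) and (iii) hold for nonlinear algorithms as well. They appear in neither of the two special cases that [1] unifies.

Section II states the model, and Section III gives the algorithm. Section IV proves the three theorems. Section V discusses their scope, Section VI works out the test network of [1], and Section VII concludes. Two lemmas are proved in the Appendix.

**Notation.** The vector $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^N$, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. For a set $X$ of agents, $\deg^+(X)$ is the number of links leaving $X$, and $\nu(X)$ is the number of coalitions that meet $X$.

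## II. Problem Formulation

The set $V$ of $n\ge2$ agents is partitioned into coalitions $V_1,\dots,V_N$ of sizes $n_1,\dots,n_N$. Agent $v$ belongs to coalition $\iota(v)$. The agents communicate over a simple digraph $G=(V,E)$, in which a link $(u,v)$ lets $u$ send to $v$. The subgraph induced by $V_i$ is $G_i=(V_i,E_i)$. A *network* is such a digraph together with the partition.

**Assumption 1.** $G$ is strongly connected.

**Assumption 2.** Every $G_i$ is strongly connected.

Agent $v$ has a state $x_v\in\mathbb R$ and a private cost $f_v:\mathbb R^n\to\mathbb R$. For $y\in\mathbb R^N$, let $Jy$ be the profile in which all members of coalition $i$ have state $y_i$. Define

$$g_v(y)=\frac{\partial}{\partial y_{\iota(v)}}f_v(Jy),\qquad Q(y)=\sum_{v\in V}g_v(y)\,\mathbf e_{\iota(v)}.$$

As in [1], we consider the class $\mathcal F(\mu,\ell)$ of games in which each $f_v$ is convex and $C^2$ with an $\ell$-Lipschitz gradient, and $Q$ is $\mu$-strongly monotone. The unique NE is $Jy^*$, where $Q(y^*)=0$. Put $\Delta=\sum_v\|\nabla f_v(0)\|$, and note that $\Delta=0$ implies $y^*=0$.

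**Definition 1.** In a *stationary algorithm*, each agent $v$ has finitely many real registers. These include an estimate $\xi_v\in\mathbb R^N$, whose entry $\iota(v)$ is the state $x_v$. Every iteration executes the same finite list of instructions, each of one of three kinds:

- an agent replaces its registers by a differentiable function of them;
- an agent $v$ evaluates $\nabla f_v$ at a stored point and stores the result;
- for a link $(u,v)$, one register of $u$ is copied to a register of $v$.

The list and the initial register values may depend on the network and on $\mu,\ell$, but not on the costs. The algorithm is *linear* if all the functions are linear and the initial values are zero.

**Definition 2.** A stationary algorithm *solves* $\mathcal F(\mu,\ell)$ if there are constants $C_0$ and $\rho<1$ such that every game in the class satisfies the following two conditions.

- **(S1)** If $\Delta=0$, an iteration returns all registers to their initial values.
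- **(S2)** $\|\xi_v(k)-y^*\|\le C_0\rho^k\Delta$ for all agents $v$ and iterations $k$.

A profile $c=(c_{uv})_{(u,v)\in E}$ of nonnegative integers is *feasible* if, for all $\mu,\ell>0$, some stationary algorithm solves $\mathcal F(\mu,\ell)$ with at most $c_{uv}$ copies over each link $(u,v)$ per iteration. The *message dimension* $c^*$ is the least integer for which the constant profile is feasible.

Let $c(X,Y)$ be the sum of $c_{uv}$ over all links from $X$ to $Y$. Under Assumption 1, define

$$c^{\rm cut}=\max_{\emptyset\ne X\subsetneq V}\left\lceil\frac{\nu(X)}{\deg^+(X)}\right\rceil .$$

**Remark 1.** Linear algorithms satisfy (S1) automatically. The algorithms of [1] and [5], started at zero, are linear once the tracking variable minus the current gradient is used as a register. Both give every agent the whole of $y^*$, as (S2) requires. An iteration may contain many rounds and many gradient evaluations. In particular, a periodic schedule fits Definition 1 with one period as an iteration, so spreading a message over several rounds does not lower the count.

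## III. Distributed NE Seeking Algorithm with Short Messages

Call $F_i\subseteq E$ a *carrier* of coalition $i$ if, in the digraph $(V,F_i)$, every member of $V_i$ has a path to every agent. The algorithm sends coordinate $i$ of the estimates only over $F_i$, and it transmits no tracking variable.

Fix carriers $F_1,\dots,F_N$. For $z\in\mathbb R^V$, define

$$(L_iz)_v=\frac1n\sum_{u:\,(u,v)\in F_i}(z_v-z_u).$$

The matrix $I-L_i$ is row stochastic with a positive diagonal. Its only closed class consists of the agents that reach all others in $(V,F_i)$, and this class contains $V_i$. Hence $0$ is a simple eigenvalue of $L_i$, and every other eigenvalue $\lambda$ satisfies $|1-\lambda|<1$. The left null vector $\pi_i$ with $\pi_i^{\rm T}\mathbf 1=1$ is positive on $V_i$.

Let $z_i\in\mathbb R^V$ collect the $i$th entries of all the estimates. Let $\gamma_i\in\mathbb R^V$ have entries $g_v(\xi_v)/\pi_{iv}$ for $v\in V_i$, and zero elsewhere. Starting from $z_i(0)=w_i(0)=0$, the agents run

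$$
\begin{aligned}
z_i(k+1)&=z_i(k)-L_iz_i(k)-w_i(k)-\alpha\gamma_i(k),\\
w_i(k+1)&=w_i(k)+\beta L_iz_i(k),\qquad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Agent $v$ stores entry $v$ of each $z_i$ and $w_i$. Both lines use the same received numbers, namely $z_{iu}$ for $(u,v)\in F_i$.

**Lemma 1.** For all carriers and all $\mu,\ell>0$, there are $\alpha,\beta>0$ such that the linear algorithm (1) solves $\mathcal F(\mu,\ell)$. Hence the profile $c_{uv}=|\{i:(u,v)\in F_i\}|$ is feasible.

**Remark 2.** For one coordinate, (1) is a proportional–integral scheme of the kind used in [14], [15], with the gradient rescaled by a left eigenvector as in [16]. Its role here is to reduce the design of an algorithm to the packing of carriers.

## IV. Analysis of the Message Dimension

### A. The cut bound is tight up to one

All lower bounds come from the next lemma. For subspaces $S_v$, write $S_X=\sum_{v\in X}S_v$, with $S_\emptyset=\{0\}$.

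**Lemma 2.** Let $c$ be feasible, $t\in V$ and $\varepsilon>0$. There are subspaces $S_v\subseteq\mathbb R^N$, $v\ne t$, such that

$$\operatorname{dist}(\mathbf e_{\iota(v)},S_v)<\varepsilon\quad\text{for all }v\ne t,\tag{2}$$

and, for all disjoint $X,Z\subseteq V\setminus\{t\}$,

$$\dim S_{X\cup Z}\le\dim S_Z+c\big(X,\,V\setminus(X\cup Z)\big).\tag{3}$$

**Remark 3.** The tolerance in (2) makes the lower bounds harder to prove than those for exact codes. Suppose that one message may combine $b_1,b_2$ and another may combine $b_2,b_3$. No two such linear messages determine both $b_2$ and $b_1+b_3$. Yet $b_2+\varepsilon b_1$ and $b_2-\varepsilon b_3$ determine both to any accuracy. The proofs below must exclude all approximate solutions of this kind.

We also use Edmonds' branching theorem [17]. Let $R_1,\dots,R_N$ be nonempty vertex sets of a directed multigraph. There are disjoint arc sets $B_1,\dots,B_N$, with every vertex reachable from $R_i$ within $B_i$, if and only if every nonempty vertex set $Y$ is entered by at least $|\{i:R_i\cap Y=\emptyset\}|$ arcs. Lovász's proof [18] finds these sets in polynomial time.

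**Theorem 1.** Suppose that Assumption 1 holds.

(a) Every feasible profile satisfies

$$c(X,V\setminus X)\ge\nu(X)\quad\text{for all }\emptyset\ne X\subsetneq V.\tag{4}$$

Moreover, $c^{\rm cut}\le c^*\le N$.

(b) Suppose that Assumption 2 also holds. Every profile satisfying (4) becomes feasible when one is added on each intra-coalition link. In particular,

$$c^{\rm cut}\le c^*\le c^{\rm cut}+1,$$

and carriers that use each link at most $c^{\rm cut}+1$ times can be found in polynomial time.

*Proof.* (a) Apply Lemma 2 with $t\notin X$ and $Z=\emptyset$. The space $S_X$ contains $\nu(X)$ vectors within $\varepsilon$ of distinct unit vectors. For small $\varepsilon$ they are independent, so (3) gives (4). The bound $c^*\le N$ follows from Lemma 1 with $F_i=E$.

(b) Replace each link $(u,v)$ by $c_{uv}$ parallel arcs, and take $R_i=V_i$. A coalition that misses $Y$ meets $V\setminus Y$, so (4) implies Edmonds' condition. Let $B_1,\dots,B_N$ be the resulting arc sets, viewed as sets of links.

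Since $G_i$ is strongly connected, $F_i=B_i\cup E_i$ is a carrier. The sets $E_i$ are disjoint and contain only intra-coalition links. Lemma 1 therefore proves the first claim.

For the last claim, take the least constant profile that satisfies Edmonds' condition. Its value is at most $c^{\rm cut}$. ∎

**Corollary 1.** Suppose that Assumptions 1 and 2 hold, and that $N_1$ coalitions have a single member. The least total $\sum c_{uv}$ of a feasible profile lies between $Nn-N_1$ and $(N+1)n-2N$. It equals $Nn-N_1$ if every $G_i$ with $n_i\ge2$ has a Hamiltonian cycle.

*Proof.* Summing (4) over the sets $X=V\setminus\{v\}$ gives the lower bound. For the upper bound, take an in-tree and an out-tree of $G_i$ with a common root. Then add $n-n_i$ links to reach the remaining agents. This gives a carrier with at most $n+n_i-2$ links. If a Hamiltonian cycle replaces the two trees, the carrier has $n$ links. ∎

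### B. Construction of networks with a hub

The next two constructions share a *hub* $H$. It is convenient to name the coalitions instead of numbering them, and one of them is named $0$.

Choose a prime $p$ with $N<p\le2N$, and let $H=\mathbb Z_p$. Give each coalition $i$ its own nonzero residue $h_i\in H$. Hub agents belong to coalition $0$ unless stated otherwise. The agents outside $H$ are called *outer*. Every hub agent has a link to every other agent. The links leaving outer agents will be specified in each construction, and they will give each outer agent a path to $H$. Thus Assumption 1 holds.

**Lemma 3.** Consider such a network and an integer $m\ge1$.

(a) Suppose that any outer agents from distinct coalitions have paths to $H$ that together use no link more than $m$ times. Then $c^{\rm cut}\le m$.

(b) Suppose that there are sets $F_i'$ of links with outer tails such that every outer member of coalition $i$ reaches $H$ within $F_i'$. If no link lies in more than $m$ of these sets, then $c^*\le m$.

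*Proof.* (a) If $X\ne V$ meets $H$, then $\deg^+(X)\ge p-1\ge N$. If $X$ misses $H$, choose in $X$ one member of each coalition that meets it. All their paths leave $X$, so $\nu(X)\le m\deg^+(X)$.

(b) Add to $F_i'$ the hub cycle $u\to u+h_i$ and all links from $h_i$ to outer agents. The added sets are disjoint for different $i$, and the result is a carrier. Lemma 1 applies. ∎

### C. The last number is NP-hard

**Theorem 2.** Fix $m\ge1$. Among networks that satisfy Assumptions 1 and 2 and have $c^{\rm cut}=m$, both $c^*=m$ and $c^*=m+1$ occur, and deciding between them is NP-hard.

*Proof.* We reduce from 3-SAT with three distinct variables in each clause. The encoding of a truth value by a line in a coordinate plane follows [12].

*Step 1: the network.* There is a coalition $0$, a coalition for each literal $\lambda$, and a coalition for each clause $\Gamma$. For each literal $\lambda$, the hub agent $h_\lambda$ belongs to coalition $\lambda$. Below, $\sigma$ denotes a variable and $\bar\sigma$ its negation.

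| Outer agent | Coalition | Links to |
|---|---|---|
| $a_i$, for $i=0$ or a literal | $i$ | $h_i$ |
| $r_\sigma$ | $0$ | $a_0,\ s_\sigma$ |
| $s_\sigma$ | $0$ | $a_0,\ a_\sigma,\ a_{\bar\sigma}$ |
| $o_{\Gamma\lambda}$, for $\lambda\in\Gamma$ with variable $\sigma$ | $\lambda$ | $h_\lambda,\ r_\sigma$ |
| $d_\Gamma$ | $\Gamma$ | the three agents $o_{\Gamma\lambda}$ |

To each of the agents $a_0$, $a_{\bar\sigma}$, $r_\sigma$ and $o_{\Gamma\lambda}$, attach $m-1$ outer *ballast* agents. Each ballast agent forms a new coalition by itself, and its only outgoing link goes to the agent to which it is attached. Write $\hat v$ for the set consisting of $v$ and its ballast.

The network has polynomial size. Assumption 2 holds: each coalition either has one member, or has a member $h_i$ that reaches, and is reached by, every other member inside the coalition.

Ballast will always continue to the hub along the routes

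$$a_0\to h_0,\qquad a_{\bar\sigma}\to h_{\bar\sigma},\qquad r_\sigma\to s_\sigma\to a_\sigma\to h_\sigma,\qquad o_{\Gamma\lambda}\to h_\lambda .$$

These routes are link-disjoint. Ballast therefore puts a load of at most $m-1$ on each link in the table. To apply Lemma 3, it suffices to route the remaining coalitions on disjoint links.

*Step 2: $c^{\rm cut}=m$ for every formula.* The set $\hat a_0$ has one outgoing link and meets $m$ coalitions, so $c^{\rm cut}\ge m$.

Conversely, choose non-ballast outer agents from distinct coalitions. A chosen member of coalition $0$ goes through $a_0$. A chosen member of a literal coalition uses its direct link to the hub. A chosen $d_\Gamma$ uses $d_\Gamma\to o_{\Gamma\lambda}\to h_\lambda$ if some $o_{\Gamma\lambda}$ has not been chosen.

Call the clause of any remaining chosen $d_\Gamma$ *full*. At most one member of each literal coalition is chosen, so full clauses share no literal. A variable thus occurs in at most two full clauses, while each clause has three variables. By Hall's theorem, as in [19], the full clauses can be assigned distinct variables that occur in them.

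Suppose that $\Gamma$ is assigned $\sigma$, and that $\lambda$ is its literal on $\sigma$. Use the path

$$d_\Gamma\to o_{\Gamma\lambda}\to r_\sigma\to s_\sigma\to a_\lambda\to h_\lambda .$$

Its last link is free, because the chosen member of coalition $\lambda$ is $o_{\Gamma\lambda}$. All these paths are link-disjoint, so Lemma 3(a) gives $c^{\rm cut}=m$. By Theorem 1, $c^*\in\{m,m+1\}$.

*Step 3: a satisfying assignment gives $c^*=m$.* Assign links as follows.

- Coalition $0$ gets all links $r_\sigma\to a_0$ and $s_\sigma\to a_0$, and the link $a_0\to h_0$.
- A false literal $\lambda$ gets $a_\lambda\to h_\lambda$ and all links $o_{\Gamma\lambda}\to h_\lambda$.
- A true literal $\lambda$ on $\sigma$ gets all links $o_{\Gamma\lambda}\to r_\sigma$ and the path $r_\sigma\to s_\sigma\to a_\lambda\to h_\lambda$.
- A clause $\Gamma$ gets $d_\Gamma\to o_{\Gamma\lambda}\to h_\lambda$ for one of its true literals $\lambda$.

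These sets are disjoint, so Lemma 3(b) applies.

*Step 4: $c^*=m$ gives a satisfying assignment.* Apply Lemma 2 to the constant profile $m$, with $t=h_0$ and $\varepsilon\to0$. Grassmannians are compact. We may therefore pass to a sequence along which, for every set $X$ of outer agents, $S_X$ has constant dimension and converges to a subspace $U_X$.

The limits are monotone in $X$, and $\dim U_X=\dim S_X$. Let $\langle X\rangle$ be the span of the vectors $\mathbf e_i$ of the coalitions that meet $X$. By (2) and (3),

$$\langle X\rangle\subseteq U_X,\qquad \dim U_X\le m\deg^+(X).$$

For each variable $\sigma$, put

$$R_\sigma=\hat a_0\cup\hat r_\sigma,\qquad T_\sigma=R_\sigma\cup\{s_\sigma,a_\sigma\}\cup\hat a_{\bar\sigma},\qquad D_\sigma=\langle\{a_\sigma\}\cup\hat a_{\bar\sigma}\rangle .$$

The set $T_\sigma$ has three outgoing links and meets $3m$ coalitions. Hence $U_{T_\sigma}=\langle T_\sigma\rangle=\langle R_\sigma\rangle\oplus D_\sigma$. The set $R_\sigma$ has two outgoing links and meets $2m-1$ coalitions. Since $\langle R_\sigma\rangle\subseteq U_{R_\sigma}\subseteq U_{T_\sigma}$, we obtain

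$$U_{R_\sigma}=\langle R_\sigma\rangle\oplus P_\sigma,\qquad P_\sigma\subseteq D_\sigma,\qquad\dim P_\sigma\le1 .$$

Set $\sigma$ to true exactly when $\mathbf e_\sigma\in P_\sigma$. Then any literal $\lambda$ on $\sigma$ with $\mathbf e_\lambda\in P_\sigma$ is true.

Consider a clause $\Gamma$ with literals $\lambda_1,\lambda_2,\lambda_3$ on variables $\sigma_1,\sigma_2,\sigma_3$. Let $Z=\bigcup_jR_{\sigma_j}$. Before the limit is taken, the three spaces $S_{R_{\sigma_j}}$ all contain the $m$-dimensional space $S_{\hat a_0}$. Consequently,

$$\dim U_Z\le m+\sum_{j}(\dim U_{R_{\sigma_j}}-m)=\dim\langle Z\rangle+\sum_j\dim P_{\sigma_j}.$$

The spaces $\langle Z\rangle,D_{\sigma_1},D_{\sigma_2},D_{\sigma_3}$ use disjoint coordinates. Since $U_Z$ contains $\langle Z\rangle$ and each $P_{\sigma_j}$, it follows that

$$U_Z=\langle Z\rangle\oplus P_{\sigma_1}\oplus P_{\sigma_2}\oplus P_{\sigma_3}.\tag{5}$$

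Now let $X=\{d_\Gamma\}\cup\bigcup_j\hat o_{\Gamma\lambda_j}$. Only three links go from $X$ to agents outside $X\cup Z$, so (3) gives $\dim U_{X\cup Z}\le\dim U_Z+3m$. However, $U_{X\cup Z}$ contains both $U_Z$ and $\langle X\rangle$, and $\dim\langle X\rangle=3m+1$. Thus $U_Z\cap\langle X\rangle$ contains a nonzero vector.

The space $\langle X\rangle$ shares no coordinate with $\langle Z\rangle$, and it shares only the coordinate $\lambda_j$ with $D_{\sigma_j}$. By (5), $\mathbf e_{\lambda_j}\in P_{\sigma_j}$ for some $j$. The clause is therefore satisfied.

We conclude that $c^*=m$ if the formula is satisfiable, and $c^*=m+1$ otherwise. ∎

### D. Coalitions that are not strongly connected

The proof of the next theorem counts sign patterns, following the method of [20]. It uses Warren's theorem [21]: if $M\ge D$, then $M$ real polynomials of degree at most $\delta$ in $D$ variables attain at most $(4{\rm e}\delta M/D)^D$ sign vectors in $\{-1,1\}^M$.

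**Theorem 3.** For every $N\ge11$, there is a network with $N$ coalitions and $O(N^7)$ agents such that Assumption 1 holds, every $G_i$ has a directed spanning tree, and

$$c^{\rm cut}=1,\qquad c^*\ge N/5 .$$

*Proof.* *Step 1: an expanding family of triples.* Let $R=16N^4$ and $q=N^3R$. Choose $q$ independent, uniformly random triples $T_1,\dots,T_q$ from a set of $R$ *relays*. The probability that some $s\le N$ of them cover at most $s$ relays is at most

$$\sum_{s=1}^N\binom qs\binom Rs\Big(\frac sR\Big)^{3s}\le\sum_{s=1}^N\Big(\frac{{\rm e}^2N^3s}{R}\Big)^s\le\sum_{s\ge1}\Big(\frac{{\rm e}^2}{16}\Big)^s<1 .$$

Fix triples for which every $s$ of them, $1\le s\le N$, cover at least $s+1$ relays.

*Step 2: the networks.* Name the coalitions $0,\dots,N-1$, and place the hub agent $h_i$ in coalition $i$. Each relay is an outer agent in coalition $0$, with one outgoing link, to $h_0$. Given a labeling $\chi:\{1,\dots,q\}\to\{1,\dots,N-1\}$, add outer agents $d_1,\dots,d_q$. Agent $d_j$ belongs to coalition $\chi(j)$ and has links to the three relays in $T_j$.

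The links leaving $h_i$ provide a directed spanning tree of $G_i$.

Outer agents from distinct coalitions include at most one relay and at most $N-1$ agents $d_j$. By Step 1 and Hall's theorem, these $d_j$ can be matched to distinct relays in their triples, avoiding the chosen relay. Lemma 3(a) gives $c^{\rm cut}=1$ for every $\chi$.

*Step 3: a necessary sign condition.* Put $m=\lfloor(N-1)/5\rfloor$. Associate with each relay an $N\times m$ matrix of real variables, giving $D=RmN$ variables in all. Let $Z_j$ be the $N\times3m$ matrix formed by the three blocks of $T_j$. For $1\le j\le q$ and $1\le i\le N-1$, define

$$\Phi_{ji}=\det(Z_j^{\rm T}Z_j)-4\det\big([Z_j\ \mathbf e_i]^{\rm T}[Z_j\ \mathbf e_i]\big).$$

These polynomials have degree at most $6m$ and do not depend on $\chi$. The formula for Gram determinants gives

$$\Phi_{ji}=\det(Z_j^{\rm T}Z_j)\,\big(1-4\operatorname{dist}(\mathbf e_i,\operatorname{range}Z_j)^2\big).\tag{6}$$

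None of them vanishes identically, since $Z_j$ can have full column rank with its range orthogonal to $\mathbf e_i$.

Suppose that the network labeled by $\chi$ has $c^*\le m$. Apply Lemma 2 with $t=h_0$ and $\varepsilon=1/2$. By (3), each relay has a subspace of dimension at most $m$. Choose its matrix to span that subspace. Taking $X=\{d_j\}$ and $Z=T_j$ in (3) shows that $S_{d_j}\subseteq S_{T_j}$. Therefore

$$\operatorname{dist}(\mathbf e_{\chi(j)},\operatorname{range}Z_j)<\tfrac12\quad\text{for all }j .$$

These strict inequalities survive small perturbations of the matrices, because the same linear combinations of columns can be used. We may thus assume that every $\Phi_{ji}$ is nonzero. By (6), we obtain a sign vector with $\Phi_{j,\chi(j)}>0$ for all $j$.

*Step 4: counting.* Fix a point at which all $\Phi_{ji}$ are nonzero, and fix $j$. The squared lengths of the projections of the $N$ unit vectors onto $\operatorname{range}Z_j$ sum to $3m$. Each $i$ with $\Phi_{ji}>0$ contributes more than $3/4$. Hence fewer than $4m$ indices $i$ have a positive sign, and one sign vector serves at most $(4m)^q$ labelings.

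There are $M=q(N-1)\ge D$ polynomials. By Warren's theorem, they attain at most $(24{\rm e}N^3)^{RmN}$ sign vectors. The fraction of the $(N-1)^q$ labelings with $c^*\le m$ is therefore at most

$$(24{\rm e}N^3)^{RmN}\Big(\frac45\Big)^q\le\exp\Big(RN^2\Big[\tfrac15\ln(66N^3)-N\ln\tfrac54\Big]\Big).$$

This is less than one for $N\ge11$. Some labeling thus has $c^*\ge m+1\ge N/5$. ∎

## V. Discussions

### A. The two special cases

If every coalition has one member, there are no intra-coalition links, so Theorem 1 gives $c^*=c^{\rm cut}$. If there is only one coalition, it gives $c^*=c^{\rm cut}=1$. The gaps in Theorems 2 and 3 thus require cooperation and competition together. They arise because a link may be needed to collect the gradients of several different coalitions.

### B. Comparison with existing algorithms

The algorithms of [1] and [5] use weights that the agents can choose locally. Algorithm (1) uses carriers and eigenvectors computed in advance from the whole network. In return, under Assumptions 1 and 2 its message dimension is within one of optimal. For example, if every cut has at least $\kappa$ outgoing links, it needs at most $\lceil N/\kappa\rceil+1$ numbers per link. The lower bounds allow the same global knowledge.

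No claim is made that (1) has the best convergence rate, or that it minimizes the total traffic needed for a given accuracy. Quantized, randomized and aperiodic schemes fall outside Definition 1.

## VI. Numerical Example

The test network of [1] has ten agents in three coalitions, with 13 intra-coalition links and four other links. Its coalitions have the Hamiltonian cycles

$$11\to12\to13\to11,\qquad 21\to22\to23\to24\to21,\qquad 31\to32\to33\to31 .$$

Agent $11$ has only one incoming link, so $c^*=c^{\rm cut}=3$. Corollary 1 shows that the least total is exactly 30. Counting the transmitted variables gives the following comparison.

| Algorithm | Largest message | Numbers sent per iteration |
|---|---|---|
| [1] | 15 | 231 |
| [1], reduced order | 12 | 200 |
| [5] | 4 | 64 |
| (1), with the carriers of Corollary 1 | 3 | 30 |
| Lower bound for stationary algorithms | 3 | 30 |

## VII. Conclusion

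Under the connectivity assumptions of [1], cuts determine the message dimension of stationary NE seeking up to one number per link, and deciding whether that number is needed is NP-hard. When the coalitions only have directed spanning trees, cuts can underestimate the message dimension by a factor of order $N$. It remains open how the best convergence rate depends on the message dimension between $c^*$ and $N$.

## Appendix

### Proof of Lemma 1

Let $\gamma_i^*$ be the value of $\gamma_i$ when all estimates equal $y^*$. Then $\pi_i^{\rm T}\gamma_i^*=Q_i(y^*)=0$. Also, $\pi_i^{\rm T}w_i(k)=0$ for all $k$. Define

$$\bar y_i=\pi_i^{\rm T}z_i,\qquad \delta=\bar y-y^*,\qquad \eta_i=\big(z_i-\bar y_i\mathbf 1,\ w_i+\alpha\gamma_i^*\big).$$

Both components of $\eta_i$ lie in $\ker\pi_i^{\rm T}$. Using a superscript $+$ for the next iterate, (1) gives

$$\delta^+=\delta-\alpha\sum_vg_v(\xi_v)\,\mathbf e_{\iota(v)},$$

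$$\eta_i^+=M_i\eta_i-\alpha\big((I-\mathbf 1\pi_i^{\rm T})(\gamma_i-\gamma_i^*),\,0\big),\qquad M_i=\begin{pmatrix}I-L_i&-I\\ \beta L_i&I\end{pmatrix}.$$

On $(\ker\pi_i^{\rm T})^2$, the eigenvalues of $M_i$ are the numbers $1+s$ with

$$s^2+\lambda s+\beta\lambda=0,$$

where $\lambda$ is a nonzero eigenvalue of $L_i$. As $\beta\to0$, the roots are $-\beta+O(\beta^2)$ and $-\lambda+O(\beta)$. We can thus fix $\beta>0$ so that all these eigenvalues lie in the open unit disk. Choose a norm $|\cdot|$ on the stacked vector $\eta$ in which $\operatorname{diag}(M_i)$ contracts by a factor $1-\theta$, with $0<\theta\le1$.

Each $g_v$ is $n\ell$-Lipschitz, and $\|\xi_v-\bar y\|$ is at most a constant times $|\eta|$. Hence there is a constant $K$, independent of the game and of $\alpha$, such that $Q$ is $K$-Lipschitz and

$$\|\delta^+\|\le\|\delta-\alpha Q(\bar y)\|+\alpha K|\eta|,\qquad |\eta^+|\le(1-\theta)|\eta|+\alpha K(\|\delta\|+|\eta|).$$

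Choose $\alpha>0$ with

$$\alpha\,(K+4K^2/\mu+\mu/4)\le\theta .$$

Then $\alpha\le\mu/K^2$, and strong monotonicity gives

$$\|\delta-\alpha Q(\bar y)\|\le(1-2\alpha\mu+\alpha^2K^2)^{1/2}\|\delta\|\le(1-\alpha\mu/2)\|\delta\|.$$

For $\mathcal V=\|\delta\|+\frac{\mu}{4K}|\eta|$, these inequalities yield $\mathcal V^+\le(1-\alpha\mu/4)\mathcal V$.

Finally, $\|y^*\|\le\|Q(0)\|/\mu\le\sqrt n\,\Delta/\mu$, and $|g_v(y^*)|\le\sqrt n\,\Delta+n\ell\|y^*\|$. Thus $\mathcal V(0)$ is at most a constant times $\Delta$, uniformly over the class. This proves (S2), and (S1) holds by linearity. ∎

### Proof of Lemma 2

*Linearization.* Take an algorithm with profile $c$ that solves $\mathcal F(1,1)$. Run it on the games

$$f_v(x)=\tfrac12(x_v-b_v)^2,\qquad b\in\mathbb R^V .$$

These games belong to $\mathcal F(1,1)$. They have $\Delta=\sum_v|b_v|$, and $y_i^*$ is the mean of $b_v$ over $V_i$.

For $b=0$, condition (S1) implies that every iteration passes through the same register values. By the chain rule, the derivatives of the registers with respect to $b$ at $b=0$ obey a fixed list of linear instructions. These have the same communication pattern and start from zero. Condition (S2) gives

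$$\Big\|\frac{\partial\xi_t(k)}{\partial b_v}\Big|_{b=0}-\frac{\mathbf e_{\iota(v)}}{n_{\iota(v)}}\Big\|\le C_0\rho^k.\tag{7}$$

*Transfer matrices.* We use an algebraic description in the style of [10]. Call the copy instructions of one iteration *channels*, and order them by execution time. Each channel has a tail and a head.

In the linearized algorithm, every agent is a finite-dimensional time-invariant linear system. Its inputs are $b_v$ and the numbers it receives. Take generating functions in the iteration index, with variable $\zeta$. The vector $\hat\phi$ of transmitted numbers and the estimate of agent $t$ satisfy

$$\hat\phi=A\hat\phi+B\frac{b}{1-\zeta},\qquad \hat\xi_t=C\hat\phi+d\,\frac{b_t}{1-\zeta}.$$

Here $A,B,C,d$ are rational in $\zeta$ and have no pole at zero. They have the following structure:

- $A_{a'a}=0$ unless the head of channel $a$ is the tail of channel $a'$;
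- $B_{av}=0$ unless $v$ is the tail of $a$;
- column $a$ of $C$ vanishes unless $t$ is the head of $a$.

Within an iteration, a transmission depends only on earlier transmissions. Thus $A(0)$ is strictly lower triangular, and every principal minor of $I-A$ is a nonzero rational function.

Let $W=C(I-A)^{-1}$, with columns $W_a$. For $v\ne t$,

$$\sum_aW_aB_{av}=(1-\zeta)\sum_{k\ge0}\zeta^k\,\frac{\partial\xi_t(k)}{\partial b_v}\Big|_{b=0}.\tag{8}$$

By (7), the right side tends to $\mathbf e_{\iota(v)}/n_{\iota(v)}$ as $\zeta\uparrow1$.

*The subspaces.* Fix a real $\zeta<1$ close to one, avoiding the finitely many poles of $A,B,C$ and zeros of the principal minors of $I-A$. Evaluate all matrices at this point. Let $S_v$ be the span of the columns $W_a$ of the channels with tail $v$. The vector (8) lies in $S_v$, so (2) holds once $\zeta$ is close enough to one.

The identity $W=C+WA$ shows that

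$$W_a\in S_{\operatorname{head}(a)}\quad\text{whenever }\operatorname{head}(a)\ne t.\tag{9}$$

Let $\mathcal I$ be the set of channels with both ends in $X$, and let $\mathcal O$ be the set of channels leaving $X$. Since $t\notin X$, the same identity gives

$$W_{\mathcal I}(I-A_{\mathcal{II}})=W_{\mathcal O}A_{\mathcal{OI}}.$$

The matrix $I-A_{\mathcal{II}}$ is invertible, so the columns of $W_{\mathcal O}$ span $S_X$. By (9), those whose heads lie in $Z$ belong to $S_Z$. At most $c(X,V\setminus(X\cup Z))$ columns remain, which proves (3). ∎
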